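# Superpolynomial Convergence of Direct Search under Tame Blackbox Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies optimization over a bounded region that is known only through a yes/no oracle and need not satisfy any constraint qualification. The only structural assumption is that the problem is *tame*, that is, definable in some o-minimal structure. This allows cusps, exponentially narrowing channels and discontinuous objectives.

The main result is that a single randomized algorithm, given only the dimension, reconstructs every tame subset of the unit cube faster than any power. With probability 1, the misclassified volume after $N$ oracle calls is $O(N^{-p})$ for every $p$. From it we derive a Mesh Adaptive Direct Search (MADS) instance that only compares values of the barrier function. On every tame problem in the cube, the volume of the feasible points better than its incumbent satisfies the same bound.

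The rate cannot be improved for this class. For every algorithm and every prescribed superpolynomial rate, there is a tame planar problem with a linear objective on which that rate fails. The upper bounds are asymptotic, their constants depend on the problem and on the run, and only oracle calls are counted.

**Key words.** Mesh adaptive direct search, blackbox constraints, membership oracle, o-minimal structures, rate of convergence, global optimization.

## 1. Introduction

We analyze the minimization of a function $f:\Omega\to\mathbb R$ over a set $\Omega\subseteq[0,1]^n$ whose oracle reports only whether a trial point is feasible. The barrier function $f_\Omega$ equals $f$ on $\Omega$ and $+\infty$ elsewhere.

Audet and Dennis [1] introduced MADS for this setting. They prove Clarke stationarity at limits of refining subsequences, provided that $f$ is Lipschitz there, the hypertangent cone is nonempty, and the refining directions are dense in it. Their last example [1, Section 5.4] lies outside that theory. It asks how well a method can follow the narrowing channel $e^a\le b\le 2e^a$. Behind it is a general question: how many yes/no answers are needed to find out where a feasible region goes, when nothing prevents it from becoming thin?

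We answer this question asymptotically for tame problems. An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^m$ that contains the semialgebraic sets, is closed under Boolean operations, products and projections, and whose subsets of $\mathbb R$ are finite unions of points and intervals [6]. Sets and functions are *tame* if they, or their graphs, belong to one such structure. Finite formulas built from polynomials, $\exp$, $\log$, analytic functions on compact boxes, inequalities and quantifiers define tame objects [7]. The structure may depend on the problem and is unknown to the algorithm.

Our main result, Theorem 3.8, is an algorithm whose estimate $X_N$ of any tame set $X\subseteq[0,1]^n$, after $N$ oracle calls, satisfies with probability 1

$$\operatorname{vol}(X_N\triangle X)=O(N^{-p})\quad\text{for every }p>0. \tag{1.1}$$

For optimization, we measure the quality of a point by the volume of the points that beat it,

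$$V(x)=\operatorname{vol}\{x'\in\Omega: f(x')<f_\Omega(x)\}.$$

This measure is unchanged by increasing transformations of $f$. Uniform random sampling typically gives $V$ of order $1/N$. Theorem 4.1 gives a MADS instance whose best point $x(N)$ after $N$ evaluations satisfies, on every tame problem and with probability 1,

$$V(x(N))=O(N^{-p})\quad\text{for every }p>0. \tag{1.2}$$

Theorem 5.1 shows that no single superpolynomial rate can replace "for every $p$". The example is a bent version of the channel of Audet and Dennis.

Earlier guarantees need more information or give less. The covering step of [2] yields local solutions of discontinuous problems, without a rate. The complexity bounds of [9] for Lipschitz constraints use constraint values and subgradients. The fast local methods of [4, 8] use derivatives and growth conditions. Optimistic global search [13] has a fixed polynomial guarantee when its near-optimality dimension is positive. Pure adaptive search [18] reduces $V$ geometrically, but assumes that the set of better points can already be sampled.

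The closest precedents for (1.1) concern adaptive sampling. Boundaries given as one smooth graph are treated in [3, 11], and univariate integrands with unknown singularities in [15]. The Yomdin–Gromov theorem, extended to o-minimal structures by Pila and Wilkie [14], shows that a tame set has a short approximate description. It does not show how to find one, and a part of small volume is rarely hit by a query. To our knowledge, (1.1) and (1.2) are new for the class of tame problems. Our proof combines [14] with a Jacobian argument that Katz and Rogers [10] used for the polynomial Wolff axioms. The new ingredient is a decomposition of the boundary by maximal functions, each of which can be estimated by continuation from coarse scales.

Section 2 states the reconstruction algorithm and Section 3 analyzes it. Section 4 presents the MADS instance, and Section 5 proves the lower bound. Throughout, only oracle calls are counted. Computations with real numbers, including optimization, integration and sampling over known semialgebraic sets, are free.

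**Notation.** Distances are in the maximum norm, $\mathbf 1_X$ is the indicator function of $X$, and $z_+=\max\{z,0\}$. A supremum over the empty set is $0$. The scale $\sigma$ is always a negative power of $2$. Positive constants $c$ and $C$ may change from line to line. They, and the meaning of "small", may depend on the tame data and on fixed parameters, but not on the scales $\sigma$, $h$ and $s$.

## 2. The reconstruction algorithm

Let $X\subseteq[0,1]^n$ be given by a yes/no oracle. The plan is to enclose nearly all of its boundary in a known set of very small volume. A few more queries then label most of the remaining points.

We treat the resolution as an additional variable. Put $q=n+1$, $Q=[0,1]^q$ and $Y=(0,1]\times[0,1]^n$. Points of $Y$ are written $y=(s,x)$, and

$$Y_h=\{y\in Y: h/2\le s\le h\}.$$

Fix an integer $L\ge1$ and define the *boundary layer*

$$B=\{(s,x)\in Y:\ \mathbf 1_X(x)\ne\mathbf 1_X(x+s^Le_i)\text{ for some } i\in\{1,\dots,n\}\}. \tag{2.1}$$

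Membership in $B$ costs at most $n+1$ oracle calls. The other parameters are

$$K=nL+3,\qquad d=2q(2K+1),\qquad \kappa=\frac1{4K}.$$

**DEFINITION 2.1.** *Let $\varphi:Q\to Y$ be a polynomial map of degree at most $d$. Its height $h(\varphi)$ is the maximum of its first coordinate. For $0\le j<K$, we call $\varphi$ a $j$-patch if*

$$\varphi(Q)\subseteq Y_{h(\varphi)}\qquad\text{and}\qquad|\det D\varphi|\ge h(\varphi)^{j+2}\ \text{ on }Q.$$

*The $j$-patches form a semialgebraic set $\mathcal P_j$ in the space of coefficients.*

The image of Lebesgue measure under a $j$-patch has density

$$\rho_\varphi(y)=\sum_{u\in Q:\,\varphi(u)=y}|\det D\varphi(u)|^{-1}.$$

By Bézout's theorem the sum has at most $d^q$ terms, and therefore

$$s^j\rho_\varphi(y)\le d^q\,h(\varphi)^{-2}. \tag{2.2}$$

For a Borel function $g:Y\to[0,1]$, define its average on a patch and its maximal function by

$$I(g,\varphi)=\int_Q g\circ\varphi=\int_Y g\rho_\varphi,\qquad M_jg(y)=\sup\{I(g,\varphi):\varphi\in\mathcal P_j,\ y\in\varphi(Q)\}.$$

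The algorithm estimates the functions

$$g_0=\mathbf 1_B,\qquad g_{j+1}=(g_j-M_jg_j-\kappa)_+\quad(0\le j<K). \tag{2.3}$$

Each step removes the part of $B$ that is visible to $j$-patches. The remainder has a smaller volume bound, so thinner parts of $B$ can be found at the next step.

The following procedure estimates $M_jg$ from an approximation $\hat g$ of $g$. It enlarges its sampling region by every patch on which it has already seen some mass.

> **TRACK$(j,t,\sigma,\hat g)$**
>
> - INITIALIZATION: Let $\mu$ be the measure $s^{-j}\,dy$ on $\{y\in Y:s\ge\sigma\}$. Let $\mathcal P$ consist of the $j$-patches with image in that set. Put $T_1=\{y\in Y:s\ge\sigma^{1/K}\}$, $m=\sigma^{-10}$ and $\bar r=\sigma^{-3}$.
> - ROUNDS: For $r=1,\dots,\bar r$, draw $m$ independent points $y_i=(s_i,x_i)$ from the normalized restriction of $\mu$ to $T_r$. Set
> $$\hat I_r(\varphi)=\frac{\mu(T_r)}m\sum_{i=1}^m\hat g(y_i)\,s_i^j\rho_\varphi(y_i),$$
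> $$T_{r+1}=T_r\cup\bigcup\{\varphi(Q):\varphi\in\mathcal P,\ \hat I_r(\varphi)\ge5t\}.$$
> - OUTPUT: Return $\hat M(y)=\sup\{\hat I_{\bar r}(\varphi):\varphi\in\mathcal P,\ y\in\varphi(Q)\}$.

TRACK evaluates $\hat g$ at $\sigma^{-13}$ points. The sets $T_r$ and the function $\hat M$ are semialgebraic, and evaluating $\hat M$ requires no further oracle call.

> **RECONSTRUCT$(L,\sigma)$**
>
> - PEELING: Put $\hat g_0=\mathbf 1_B$, $t_j=16^{j-K}\kappa$ and $\sigma_j=2^{j-K-1}\sigma$. For $j=0,\dots,K-1$, compute
> $$\hat M_j=\text{TRACK}(j,t_j,\sigma_j,\hat g_j),\qquad \hat g_{j+1}=(\hat g_j-\hat M_j-\kappa)_+.$$
> Let $Z=\{y\in Y_\sigma:\sum_j\hat M_j(y)\ge1/2\}$.
> - GRID: Draw $s$ uniformly in $[\sigma/2,\sigma]$ and put $\delta=s^L$. Let $\Lambda$ be the intersection of $[0,1]^n$ with a uniformly random translate of $\delta\mathbb Z^n$. Form the graph on $\{x\in\Lambda:(s,x)\notin Z\}$ that joins vertices differing by some $\delta e_i$.
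> - LABELING: Query one vertex in each of the $1/\sigma$ largest components, or in each component if there are fewer. Give its label to the whole component. Return the union $\hat X$ of the cubes $x+[0,\delta)^n$ whose vertex $x$ is labeled yes, intersected with $[0,1]^n$.

One evaluation of $\hat g_j$ costs one membership test for $B$, whatever the value of $j$.

It remains to choose $L$. We use pairwise selection of the kind familiar in density estimation [5].

> **THE RECONSTRUCTION ALGORITHM.** At stage $i=1,2,\dots$, put $\sigma=2^{-i}$.
>
> - CANDIDATES: For $L=1,\dots,i$, let $\hat X_L$ be the output of RECONSTRUCT$(L,\sigma)$. A run that needs more than $\sigma^{-14}$ oracle calls is stopped and returns $\emptyset$.
> - COMPARISON: For each ordered pair $(L,L')$, query $1/\sigma$ uniform points of $\hat X_L\triangle\hat X_{L'}$. If $\hat\pi$ is the fraction misclassified by $\hat X_L$, put $E_{LL'}=(2\hat\pi-1)\operatorname{vol}(\hat X_L\triangle\hat X_{L'})$. If this volume is zero, put $E_{LL'}=0$ without sampling.
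> - SELECTION: Return a candidate minimizing $\max_{L'}E_{LL'}$.

We write $X_N$ for the output of the last stage completed within $N$ oracle calls.

## 3. Convergence analysis

From now on $X$ is tame, and all tame objects belong to one structure containing $X$. A *tame family* consists of the fibers of a tame set.

### 3.1. Preliminaries

We use the following published facts.

**(F1)** [6] First-order definitions preserve tameness. Tame sets admit cell decompositions, and tame families of nonempty sets admit tame selections. The number of connected components is bounded in a tame family. The boundary of a tame subset of $\mathbb R^m$ has dimension less than $m$. A tame function on such a set is $C^1$ on an open tame subset of full measure.

**(F2)** [14, Section 5] For a tame family of subsets of $[0,1]^m$ and an integer $k\ge1$, there is a constant $C$ with the following property. Each member of dimension $e$ is the union of the images of at most $C$ maps of class $C^k$ on $(0,1)^e$, whose derivatives of order at most $k$ are bounded by $C$.

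**(F3)** A tame family has finite Vapnik–Chervonenkis dimension [6, Chapter 5]. By [17], the following then holds for all large $m$, uniformly over probability distributions. With probability at least $1-1/m$, the frequency of every member in an independent sample of size $m$ is within $m^{-1/3}$ of its probability.

Applying (F2) with $k=1$ to boundaries gives, uniformly for $E$ in a tame family of subsets of $[0,1]^n$,

$$\operatorname{vol}\{x:\operatorname{dist}(x,\partial E)\le\delta\}\le C\delta\qquad(0<\delta\le1). \tag{3.1}$$

The first lemma says that, below some scale, no new feature appears without being connected to coarser ones.

**LEMMA 3.1.** *Let $G\subseteq\mathcal P_j$ be tame. There is $h_0>0$ such that every $\varphi\in G$ with $h(\varphi)<h_0$ is joined to a patch of height $h_0$ by a continuous path in $G$ along which the height increases.*

*Proof.* Decompose $\{(h(\varphi),\varphi):\varphi\in G\}$ into cells. Choose $h_0$ so that $(0,h_0]$ lies in one open interval of the induced partition of the first axis. A cell over this interval has a continuous section through each of its points. Indeed, the section can be built one coordinate at a time, by following the graph or by keeping a fixed relative position in the band that defines that coordinate. ■

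Averages of tame functions need not be tame. We call a function *nearly tame* if it is a uniform limit of bounded tame functions. If $g$ is nearly tame and $a<b$, thresholding a close approximation gives a tame set $R$ with

$$\{g\ge b\}\subseteq R\subseteq\{g>a\}. \tag{3.2}$$

**LEMMA 3.2.** *If $g:Y\to[0,1]$ is nearly tame, then so are $I(g,\cdot)$ on $\mathcal P_j$ and $M_jg$ on $Y$.*

*Proof.* Both operations are nonexpansive in the uniform norm, so we may assume that $g$ is tame. On segments of $Q$ parallel to an axis, the superlevel sets of $g\circ\varphi$ have a bounded number of components. Replacing integration in one variable by the mean over $m$ equally spaced nodes therefore causes an error of at most $C/m$, uniformly in $\varphi$.

Doing so in each variable shows that $I(g,\cdot)$ is a uniform limit of Riemann sums. These sums are tame in $\varphi$. Their suprema over $\{\varphi\in\mathcal P_j:y\in\varphi(Q)\}$ are tame in $y$. ■

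### 3.2. Two properties of polynomial maps

A tame set contains a polynomial image of a cube with almost the same order of volume.

**LEMMA 3.3.** *Fix a tame family of subsets of $Y$. Let $h$ be small and $h^K\le v\le h$. For each member $R$ with $\operatorname{vol}R\ge v$, there is a polynomial map $\varphi:Q\to R$ of degree at most $d$ with $|\det D\varphi|\ge hv$ on $Q$.*

*Proof.* Apply (F2) with $k=d+1$. By the area formula, one of the maps $\psi:(0,1)^q\to R$ satisfies $|\det D\psi(u_0)|\ge cv$ at some point $u_0$.

Put $\lambda=h^{1/(2q)}$ and choose an open cube $U\subseteq(0,1)^q$ of side $\lambda$ containing $u_0$. Let $P$ be the Taylor polynomial of $\psi$ of degree $d$ at the center of $U$. On $U$,

$$\|\psi-P\|+\|D\psi-DP\|\le C\lambda^d=Ch^{2K+1}\le Chv^2. \tag{3.3}$$

Thus $\det DP$ is a polynomial of degree at most $qd$ whose maximum modulus on $\overline U$ is at least $cv$. By Markov's inequality, its gradient is at most $C/\lambda$ times that maximum. Hence $|\det DP|\ge cv$ on a closed cube $U'\subset U$ of side $c\lambda$, at distance at least $c\lambda$ from $\partial U$.

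Let $u\in U'$. By (3.3), $|\det D\psi(u)|\ge cv$, so $\|D\psi(u)^{-1}\|\le C/v$. The second derivatives of $\psi$ are bounded, and $v/\lambda\to0$. The quantitative inverse function theorem, applied on a ball of radius $cv$ about $u$, shows that $\psi(U)$ contains the ball of radius $cv^2$ about $\psi(u)$. For small $h$, (3.3) then gives $P(u)\in R$.

Compose $P$ with the affine scaling of $Q$ onto $U'$. The resulting map has Jacobian of modulus at least $c\lambda^qv=ch^{1/2}v\ge hv$. ■

In the other direction, extrapolating from a tame set by all polynomial maps of bounded degree increases its volume by only a constant factor. The proof adapts the argument of Katz and Rogers [10].

**LEMMA 3.4.** *Fix $t>0$ and a tame family of sets $R\subseteq Y$. There is a tame family of sets $R^+\subseteq Y$ with $\operatorname{vol}R^+\le C\operatorname{vol}R$ such that $\varphi(Q)\subseteq R^+$ for every polynomial map $\varphi:Q\to Y$ of degree at most $d$ with $\operatorname{vol}\varphi^{-1}(R)\ge t$.*

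*Proof.* Let $R^+$ consist of the points $\gamma(0)\in Y$, where $\gamma$ is a polynomial curve of degree at most $d$ such that $\{\theta\in[0,1]:\gamma(\theta)\in R\}$ has length at least $t/q$. This last set has boundedly many components, so its length is a tame function of the parameters. Hence the sets $R^+$ form a tame family.

Let $\varphi$ be as in the statement and $u\in Q$. Decomposing $Q$ into cones with apex $u$ gives a probability measure $\pi$ on $\partial Q$ such that

$$\operatorname{vol}\varphi^{-1}(R)=\int_{\partial Q}\int_0^1\mathbf 1_R\big(\varphi(u+\theta(u'-u))\big)\,q\theta^{q-1}\,d\theta\,d\pi(u').$$

For some $u'$ the inner integral is at least $t$. The corresponding curve shows that $\varphi(u)\in R^+$.

To bound the volume, select an admissible curve $\Gamma(y,\cdot)$ with $\Gamma(y,0)=y$ for each $y\in R^+$, tamely in $y$ and in the parameters of $R$. Its coefficients are $C^1$ in $y$ on an open set $W$ of full measure in $R^+$, and these sets $W$ may be taken in a tame family.

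The Jacobian $J(y,\theta)=\det D_y\Gamma(y,\theta)$ is a polynomial in $\theta$ of degree at most $qd$, and $J(y,0)=1$. By the Remez inequality, there is $c>0$, depending only on $q,d,t$, such that $\{\theta\in[0,1]:|J(y,\theta)|<c\}$ has length at most $t/(2q)$. Consequently

$$\int_0^1\mathbf 1_R(\Gamma(y,\theta))\,|J(y,\theta)|\,d\theta\ge \frac{ct}{2q}\qquad(y\in W).$$

The sets $\{y\in W:\Gamma(y,\theta)=z,\ J(y,\theta)\ne0\}$ are discrete and form a tame family, so each has at most $C$ points. For every $\theta$, the area formula gives

$$\int_W\mathbf 1_R(\Gamma(y,\theta))\,|J(y,\theta)|\,dy\le C\operatorname{vol}R.$$

Fubini's theorem completes the proof. ■

### 3.3. Peeling and tracking

We first show that the recursion (2.3) gains one power of the scale at each step.

**PROPOSITION 3.5.** *For $0\le j\le K$, the function $g_j$ is nearly tame, satisfies $0\le g_j\le\mathbf 1_B$, and vanishes outside a tame set $R_j$ with*

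$$\operatorname{vol}(R_j\cap Y_h)\le Ch^j\qquad(0<h\le1).$$

*Proof.* The first two claims follow from (2.3) and Lemma 3.2. Take $R_0=B$. By (3.2), there is a tame set $R_{j+1}$ with

$$\{g_j-M_jg_j\ge\kappa\}\subseteq R_{j+1}\subseteq\{g_j>M_jg_j\},$$

and $g_{j+1}$ vanishes outside it.

This set contains the image of no $j$-patch $\varphi$. Otherwise $g_j(\varphi(u))>I(g_j,\varphi)$ for every $u\in Q$, and integration gives a contradiction.

If $\operatorname{vol}(R_{j+1}\cap Y_h)\ge h^{j+1}$ for a small $h$, Lemma 3.3 provides a map into $R_{j+1}\cap Y_h$ with Jacobian of modulus at least $h^{j+2}$. Such a map is a $j$-patch. This proves the bound for small $h$, and enlarging $C$ covers the other values. ■

The next result is the core of the analysis. Lemma 3.4 keeps the sampling region small, while Lemma 3.1 forces it to grow as long as some patch is poorly covered.

**PROPOSITION 3.6.** *Fix $0\le j<K$ and $0<t<1$. For all small $\sigma$, the following holds for every Borel function $\hat g:Y\to[0,1]$ with $|\hat g-g_j|\le t$ on $\{s\ge\sigma\}$. With probability at least $1-\sigma^7$, the output of* TRACK$(j,t,\sigma,\hat g)$ *satisfies*

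$$|\hat M-M_jg_j|\le15t\quad\text{on }\{s\ge2\sigma\}.$$

*Proof.* Write $I(\varphi)=I(g_j,\varphi)$ and $I_r(\varphi)=\int_{T_r}g_j\rho_\varphi$. Then $I_r\le I_{r+1}\le I$.

*Step 1: the relevant patches lie in a small set.* Suppose that $\varphi\in\mathcal P$, $I(\varphi)\ge t$ and $h/2<h(\varphi)\le h$. Then $\varphi$ maps a set of measure at least $t$ into $R_j\cap(Y_h\cup Y_{h/2})$. By Lemma 3.4 and Proposition 3.5, the images of all such patches lie in a set of volume at most $Ch^j$. On these images $s^{-j}\le(4/h)^j$.

Summing over dyadic $h\ge\sigma$, we obtain a Borel set $H$ that contains the image of every $\varphi\in\mathcal P$ with $I(\varphi)\ge t$ and satisfies

$$\mu(H)\le C\log(1/\sigma). \tag{3.4}$$

Since $\mu(T_1)\le\sigma^{-j/K}$, we have $\mu(T_1\cup H)\le\sigma^{-1}$ for small $\sigma$.

*Step 2: the estimates are accurate.* Condition on the rounds before $r$, and suppose that $T_r\subseteq T_1\cup H$. By (2.2), the weights $w_\varphi=\mu(T_r)s^j\rho_\varphi$ are at most $d^q\sigma^{-3}$. Their expectations are at most $1$.

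Fix a tame $g':Y\to[0,1]$, independent of $\sigma$, with $|g'-g_j|\le t$. Apply (F3) to the superlevel sets of $s^j\rho_\varphi$ and $g's^j\rho_\varphi$, and integrate over the levels. With probability at least $1-\sigma^{10}$, the sample means of all the functions $w_\varphi$ and $g'w_\varphi$, $\varphi\in\mathcal P$, are within

$$d^q\sigma^{-3}m^{-1/3}=d^q\sigma^{1/3}\le t/3$$

of their expectations. Since $|\hat g-g'|\le2t$ on $T_r$, it follows that

$$|\hat I_r(\varphi)-I_r(\varphi)|\le2t(1+t/3)+t/3+t\le4t\qquad(\varphi\in\mathcal P). \tag{3.5}$$

Every patch added in this round therefore has $I(\varphi)\ge t$, so $T_{r+1}\subseteq T_1\cup H$. By induction, this inclusion and (3.5) hold in all rounds with probability at least $1-\sigma^7$. Assume from now on that they do.

*Step 3: no relevant patch is missed.* By Lemma 3.2 and (3.2), there is a tame set $G\subseteq\mathcal P_j$, independent of $\sigma$, with $\{I\ge11t\}\subseteq G\subseteq\{I>10t\}$. Let $h_0$ be given by Lemma 3.1. For small $\sigma$, each patch of height at least $h_0$ has its image in $T_1$, and so $I-I_r$ vanishes at that patch.

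The function $I-I_r$ is continuous on $\mathcal P$. To see this, approximate $g_j\mathbf 1_{Y\setminus T_r}$ in $L^1$ by bounded continuous functions, and use that the densities $\rho_\varphi$ are uniformly bounded on $\mathcal P$.

Suppose that some $\varphi\in G$ with $h(\varphi)\ge2\sigma$ has $I(\varphi)-I_{\bar r}(\varphi)>t$. The path of Lemma 3.1 starting at $\varphi$ stays in $\mathcal P$. For each $r\le\bar r$, it contains a patch $\varphi_r$ with $I(\varphi_r)-I_r(\varphi_r)=t$. Then $I_r(\varphi_r)>9t$, and (3.5) gives $\varphi_r(Q)\subseteq T_{r+1}$. By (2.2),

$$t=\int_{T_{r+1}\setminus T_r}g_j\rho_{\varphi_r}\le d^q\sigma^{-2}\mu(T_{r+1}\setminus T_r).$$

Summing over the $\sigma^{-3}$ rounds yields $\mu(H)\ge td^{-q}\sigma^{-1}$. This contradicts (3.4) for small $\sigma$.

Thus $I-I_{\bar r}\le t$ at every patch of $G$ of height at least $2\sigma$. Outside $G$ we have $I-I_{\bar r}\le I<11t$. With (3.5), this gives $|\hat I_{\bar r}-I|\le15t$ at every $j$-patch of height at least $2\sigma$. Every $j$-patch through a point with $s\ge2\sigma$ has such a height and belongs to $\mathcal P$. Taking suprema finishes the proof. ■

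### 3.4. Convergence results

**PROPOSITION 3.7.** *Fix $L$. For all small $\sigma$,* RECONSTRUCT$(L,\sigma)$ *makes at most $\sigma^{-14}$ oracle calls. With probability at least $1-\sigma$,*

$$\operatorname{vol}(\hat X\triangle X)\le2\sigma^{L-2}$$

*and no queried point is within $2^{-1/\sigma}$ of $\partial X$.*

*Proof.* The number of calls is at most $(n+1)\sum_j\sigma_j^{-13}+\sigma^{-1}\le C\sigma^{-13}$.

*Peeling.* Apply Proposition 3.6 successively, conditioning on the earlier calls to TRACK. If $|\hat g_j-g_j|\le t_j$ on $\{s\ge\sigma_j\}$, its conclusion gives $|\hat g_{j+1}-g_{j+1}|\le16t_j=t_{j+1}$ on $\{s\ge\sigma_{j+1}\}$. Hence, with probability at least $1-K\sigma^7$,

$$|\hat M_j-M_jg_j|\le\kappa\quad\text{on }Y_\sigma,\qquad 0\le j<K.$$

Assume that this holds. If $y\in(B\cap Y_\sigma)\setminus R_K$, then

$$0=g_K(y)\ge1-\sum_jM_jg_j(y)-\tfrac14.$$

So $\sum_j\hat M_j(y)\ge1/2$ and $y\in Z$. By Proposition 3.5,

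$$\operatorname{vol}\big((B\cap Y_\sigma)\setminus Z\big)\le C\sigma^K. \tag{3.6}$$

Conversely, if $y\in Z$, then $M_jg_j(y)\ge\kappa$ for some $j$. A patch through $y$ therefore maps a set of measure at least $\kappa/2$ into $B\cap\{s\le2\sigma\}$. By (2.1) and (3.1), the latter set has volume at most $C\sigma^{L+1}$. Lemma 3.4 gives a nonrandom set $H_\sigma$, belonging to a fixed tame family, with

$$Z\subseteq H_\sigma,\qquad\operatorname{vol}H_\sigma\le C\sigma^{L+1}. \tag{3.7}$$

*Grid.* By (3.6), the expected number of $x\in\Lambda$ with $(s,x)\in B\setminus Z$ is at most $C\sigma^{K-1-nL}=C\sigma^2$. By (3.7), the slice $A=\{x:(s,x)\in H_\sigma\}$ has expected volume at most $C\sigma^L$. Except with probability $C\sigma^2$, there is thus no such grid point, and $\operatorname{vol}A\le\sigma^{L-2}$. In that case $\mathbf 1_X$ is constant on each component of the graph, so every assigned label is correct.

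*Labeling.* Let $U$ be the set of points of $[0,1]^n$ at distance more than $\delta$ from $A\cup\partial[0,1]^n$. It is open and belongs to a fixed tame family, so it has at most $C$ components.

Every closed grid cube meeting $U$ has all its vertices in the graph. Following the cubes met by a path shows that the grid points of one component of $U$ lie in one component of the graph. Hence at most $C$ components of the graph contain all of $\Lambda\cap U$.

For $1/\sigma\ge C$, the components chosen by the algorithm contain at least as many vertices as these do. By (3.1), the cubes of the unlabeled grid points therefore have total volume at most

$$\delta^n\,|\Lambda\setminus U|\le\operatorname{vol}A+C\delta.$$

Any other misclassified point is within $\delta$ of $\partial X$ or of $\partial[0,1]^n$. The total error is at most $\sigma^{L-2}+C\sigma^L\le2\sigma^{L-2}$.

*Distance of the queries.* Since $\mu(T_1)\ge1/2$, every sample drawn by TRACK has conditional density at most $C\sigma^{-K}$. The remaining queries are points of the randomly translated grid. By (3.1), the probability that some query is within $2^{-1/\sigma}$ of $\partial X$ is at most $C2^{-1/\sigma}(\sigma^{-K-14}+\sigma^{-nL})$.

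The exceptional probabilities add up to less than $\sigma$ when $\sigma$ is small. ■

The accuracy exponent in this proposition is arbitrary, while the cost exponent is fixed. This gives the main result.

**THEOREM 3.8.** *For every tame set $X\subseteq[0,1]^n$, with probability 1, the reconstruction algorithm satisfies*

$$\operatorname{vol}(X_N\triangle X)=O(N^{-p})\quad\text{for every }p>0.$$

*Proof.* At stage $i$, write $\varepsilon_L=\operatorname{vol}(\hat X_L\triangle X)$. If $\pi$ is the true fraction of $\hat X_L\triangle\hat X_{L'}$ misclassified by $\hat X_L$, then

$$\varepsilon_L-\varepsilon_{L'}=(2\pi-1)\operatorname{vol}(\hat X_L\triangle\hat X_{L'}).$$

By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely $|\hat\pi-\pi|\le1/8$ for all pairs at all late stages. Then

$$|E_{LL'}-(\varepsilon_L-\varepsilon_{L'})|\le(\varepsilon_L+\varepsilon_{L'})/4.$$

Let $L_*$ be a candidate with the least error $\varepsilon_*$. It satisfies $\max_{L'}E_{L_*L'}\le\varepsilon_*/2$. The selected candidate $L$ therefore satisfies

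$$\tfrac34\varepsilon_L-\tfrac54\varepsilon_*\le E_{LL_*}\le\tfrac12\varepsilon_*,$$

so $\varepsilon_L\le3\varepsilon_*$.

By Proposition 3.7 and Borel–Cantelli, almost surely, for each fixed $L$, the selected error is at most $6\sigma^{L-2}$ at all late stages. The first $i$ stages use $O(2^{15i})$ calls. The last stage completed within $N$ calls thus has $\sigma=O(N^{-1/15})$. Take $L\ge15p+2$. ■

**COROLLARY 3.9.** *The following hold with probability 1, for every $p>0$.*

1. *Let $X\subseteq[0,1]^n$ be tame. Classify a point as a member of $X$ when $X_N$ occupies more than half of the ball of radius $N^{-p}$ about it. For all large $N$, this rule is correct at every point farther than $N^{-p}$ from $\partial X$.*
2. *Every tame function $F:[0,1]^n\to[0,1]$, continuous or not, is recovered from $N$ evaluations with $L^1$ error $O(N^{-p})$. In particular, so is its integral.*

*Proof.* A mistake in the first statement forces $\operatorname{vol}(X_N\triangle X)\ge N^{-np}$, which Theorem 3.8 excludes for large $N$. For the second, reconstruct $\{(x,z):0\le z\le F(x)\}$ and take the lengths of the vertical sections. ■

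## 4. A MADS instance

Let $\Omega\subseteq[0,1]^n$ and $f:\Omega\to\mathbb R$ be tame, and let $x_0\in\Omega$. We reconstruct the order induced by the barrier function,

$$X=\{(x,x')\in[0,1]^{2n}:f_\Omega(x')<f_\Omega(x)\}.$$

This set is tame, and a membership test costs two evaluations of $f_\Omega$. Its section over $x$ has volume $V(x)$.

### 4.1. The algorithm

In the notation of [1], take $D=[I\ {-I}]$, $\tau=2$, $w^-=-1$ and $w^+=0$. The mesh is $x_0+\Delta^m\mathbb Z^n$. We use the freedom, characteristic of MADS, to make the mesh size $\Delta^m$ much smaller than the poll size $\Delta^p$.

> **A MADS INSTANCE FOR TAME PROBLEMS.** Start from $x_0$ with $\ell=1$. At each iteration put $i=\lfloor\log_2\ell\rfloor$, $\Delta^m=2^{-\ell}$ and $\Delta^p=2^{-\lfloor i/n\rfloor}$.
>
> - SEARCH: This step is empty except at the first iteration with $\ell=2^i$, $i\ge1$. At that iteration put $\sigma=2^{-i}$, and do the following for $l=1,\dots,i$. Round every point to the mesh before evaluating $f_\Omega$.
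>   1. Run RECONSTRUCT$(2l+4,\sigma)$ on $X$, returning $\emptyset$ if it needs more than $\sigma^{-14}$ calls.
>   2. Let $\hat V(x)$ be the volume of the section of the output over $x$. Evaluate a uniform point of $S=\{x\in[0,1]^n:\hat V(x)\le2\sigma^l\}$, if this set has positive volume.
> - POLL: If the search found no improvement, evaluate $x_k\pm\Delta^pe_j$ for $j=1,\dots,n$.
> - UPDATE: If an improvement was found, move to the best evaluated point. Otherwise increase $\ell$ by one.

The poll points lie on the mesh, and the normalized poll directions form a fixed positive basis. Moreover $\Delta^m\le\Delta^p$, and the two sizes tend to zero together. The algorithm thus belongs to the class defined in [1, Section 2]. It uses $f_\Omega$ only through comparisons.

### 4.2. Convergence analysis

**THEOREM 4.1.** *For every tame $\Omega\subseteq[0,1]^n$, tame $f:\Omega\to\mathbb R$ and $x_0\in\Omega$, with probability 1, this MADS instance satisfies*

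$$V(x(N))=O(N^{-p})\quad\text{for every }p>0.$$

*Proof.* Consider the iterations with a given value of $i$. There is at most one nonempty search, costing $O(i2^{14i})$ evaluations, and there are $2^i$ unsuccessful iterations. The successful polls visit distinct points of one lattice of spacing $\Delta^p$ in the cube, so there are at most $2^{n+i}$ of them. The $i$th search is therefore completed within $O(2^{15i})$ evaluations.

Fix $l$ and put $v=\sigma^l$. Rounding moves a point by at most $2^{-1/\sigma}$. By Proposition 3.7, for small $\sigma$ and with probability at least $1-\sigma$, it changes no answer given to RECONSTRUCT, and

$$\int_{[0,1]^n}|\hat V-V|\le2\sigma^2v^2.$$

Then $|\hat V-V|>v$ only on a set of volume at most $2\sigma^2v$.

The set $A=\{x\in[0,1]^n:V(x)\le v\}$ has volume at least $v$, because $V$ is the left-continuous distribution function of $f_\Omega$ evaluated at $f_\Omega(x)$. Hence $\operatorname{vol}S\ge v/2$. The point drawn from $S$ thus lies in $A'=\{x\in[0,1]^n:V(x)\le3v\}$, except with probability $4\sigma^2$.

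The set $A'$ is a strict or nonstrict sublevel set of $f_\Omega$ in the cube, so it belongs to a fixed tame family. By (3.1), rounding takes the point out of $A'$ with probability at most $C2^{-1/\sigma}/v$.

These probabilities are summable in $i$. Almost surely, the incumbent after the $i$th search satisfies $V\le3\cdot2^{-il}$ for all large $i$. Since $l$ is arbitrary, the result follows. ■

We now translate this into statements about values and limit points. A structure is *polynomially bounded* if each of its positive functions on $(0,1)$ is bounded below by a power near $0$.

**COROLLARY 4.2.** *Under the assumptions of Theorem 4.1, the following hold with probability 1.*

1. *Suppose that the structure is polynomially bounded, $\operatorname{vol}\Omega>0$, and the essential infimum $f^*$ of $f$ is finite. Then $f(x(N))\le f^*+O(N^{-p})$ for every $p$.*
2. *Let $\hat x\in\Omega$ be an accumulation point of the iterates. If $f$ is continuous on $\Omega$ near $\hat x$ and the hypertangent cone at $\hat x$ is nonempty, then $\hat x$ is a local minimizer and $V(\hat x)=0$.*

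*Proof.* The tame set $\{f_\Omega<f^*+\varepsilon\}$ has positive volume, hence nonempty interior. Its inradius is a positive tame function of $\varepsilon$, so its volume is at least a fixed power of $\varepsilon$ for small $\varepsilon$. This volume is a lower bound for $V(x)$ whenever $f(x)\ge f^*+\varepsilon$. The first claim follows.

In the second case $f(x_k)$ decreases to $f(\hat x)$, so $V(\hat x)\le V(x_k)\to0$. By the definition of a hypertangent vector [1, Definition 3.3], each feasible point near $\hat x$ is a limit of interior points of $\Omega$. If such a point were better than $\hat x$, continuity would give $V(\hat x)>0$. ■

## 5. Limitations: a narrowing channel

The change of variable $a\mapsto1/(1-a)$ on $a\le0$ turns the channel of [1, Section 5.4] into a bounded one of width $\omega(a)=e^{1-1/a}$. We let such a channel bend along an unknown curve. Let $\mathcal U$ be the set of $g\in C^\infty(\mathbb R)$ with $1/3<g<2/3$ on $[0,1]$. For $g\in\mathcal U$, minimize $f(a,b)=a$ over

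$$\Omega_g=\{(a,b)\in(0,1]\times[0,1]:|b-g(a)|\le\omega(a)\},$$

starting from the feasible point $x_0=(1,1/2)$. The objective is known, so only the yes/no answers carry information.

We use two more published results. For $g$ in a residual subset of the Baire space $C^\infty(\mathbb R)$, with the Whitney topology, the restriction $g|_{[0,1]}$ belongs to an o-minimal structure [12]. Every o-minimal structure is contained in one that also contains $\exp$ [16]. Hence $\Omega_g$ is tame for a residual set of $g\in\mathcal U$.

**THEOREM 5.1.** *Let $\varepsilon(N)>0$ satisfy $N^p\varepsilon(N)\to0$ for every $p$. For every randomized algorithm, there is $g\in\mathcal U$ such that $\Omega_g$ is tame and*

$$\limsup_{N\to\infty}P\big[V(x(N))>\varepsilon(N)\big]=1.$$

*Proof.* For large $N$, define $a_N$ by $2\int_0^{a_N}\omega=\varepsilon(N)$. Feasible points with $a>a_N$ have $V>\varepsilon(N)$. Since $2\int_0^a\omega\ge ae^{-2/a}$, the assumption on $\varepsilon$ gives $a_N\log N\to0$.

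Let $P_N(g)$ be the probability that none of the first $N$ queries is a feasible point with $a\le a_N$. Let $\mathcal U_i$ be the interior of

$$\{g\in\mathcal U:P_N(g)>1-1/i\text{ for some }N\ge i\}.$$

By Baire's theorem, it suffices to prove that each $\mathcal U_i$ is dense in $\mathcal U$.

Fix $g_0\in\mathcal U$ and an integer $k$. Choose a smooth $\beta\ge0$, supported in $(-1,1)$, with $\beta\ge1$ on $[-1/2,1/2]$. Put $\lambda=N^{-2}$ and

$$g(a)=g_0(a)+\lambda^{k+1}\sum_{l=0}^{N^2}\xi_l\,\beta(a/\lambda-l),$$

where the $\xi_l$ are independent and uniform in $[0,1]$. The perturbation is supported in $[-1,2]$ and has $C^k$ norm $O(\lambda)$. It is therefore enough to find a realization in $\mathcal U_i$ for every large $N$.

Define $\bar a$ by $\omega(\bar a)=\lambda^{k+2}$. Then $\bar a$ is of order $1/\log N$. Let $l(a)$ be an integer nearest to $a/\lambda$, and put $l_r=\lfloor\bar a/\lambda\rfloor-r$.

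We use the standard device of a simulated run. Its $r$th query $(a,b)$ is answered truthfully if $l(a)>l_r$, and is answered no otherwise. The $r$th answer depends on $\xi$ only through the coefficients $\xi_l$ with $l\ge l_r$. Hence the $r$th query is independent of those with $l\le l_r$.

Suppose that this query has $0<a\le1$ and $l(a)\le l_r$. Then $a\le\bar a$. Given the other coefficients, feasibility confines $\xi_{l(a)}$ to an interval of length at most $2\omega(\bar a)/\lambda^{k+1}=2\lambda$.

With probability at least $1-2/N$, the first $N$ simulated answers are thus all true, and the simulated and true runs coincide. Every feasible query then satisfies

$$a\ge\bar a-(N+1)\lambda>a_N$$

for large $N$. So the mean of $P_N(g)$ over $\xi$ is at least $1-2/N$.

For a fixed random seed, the algorithm has finitely many possible first $N$ queries. Each lies on one of the curves $b=g(a)\pm\omega(a)$, $0<a\le1$, only for a null set of $\xi$. By Fubini's theorem, we can choose $\xi$ such that $P_N(g)\ge1-2/N$ and, almost surely, none of the first $N$ queries lies on these curves.

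If $g'\to g$ uniformly on $[0,1]$, the first $N$ answers for $g'$ then eventually agree with those for $g$, for almost every seed. Thus $P_N$ is continuous at $g$. For $N>2i$ we conclude that $g\in\mathcal U_i$. ■

The same conclusion applies to reconstruction. Suppose that an algorithm had error $O(\varepsilon(N))$ almost surely on every tame set. Choose $a'_N$ with $2\int_0^{a'_N}\omega=\sqrt{\varepsilon(N)}$. After its $N$th call on $\Omega_g$, query a uniform point of $X_N\cap\{a\le a'_N\}$ whenever that set has positive volume. With probability tending to 1, this point is feasible and has $V\le\sqrt{\varepsilon(N)}$. This contradicts Theorem 5.1 for the rate $\sqrt{\varepsilon(\lfloor N/2\rfloor)}$.

## 6. Discussion

The hypertangent condition of [1] guarantees locally that the feasible region has room for a cone. Tameness gives no such room. It gives instead the property in Lemma 3.1: every sufficiently thin feature is connected to features that can be seen at a fixed scale. This is enough to map the whole region to accuracy $\varepsilon$, or to reach a point beaten only by a set of volume $\varepsilon$, with $\varepsilon^{-o(1)}$ oracle calls. Theorem 5.1 shows that the $o(1)$ cannot be specified for the class as a whole.

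The constants must depend on the problem. A cube of side $\eta$ at an unknown position takes on the order of $\eta^{-n}$ queries to be seen at all. For the same reason, no finite run can certify an arbitrarily small error on all tame sets merely from the fact that they are tame.

The algorithm is not proposed as a practical solver. Its internal computations range over polynomial maps of high degree, and we have not tried to reduce its sample sizes. Whether a tractable family of patches gives useful rates in a MADS search step remains to be studied.
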